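# Maximum power of weakly coupled quantum heat engines with an arbitrary working medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in the coupling strength Γ, the largest power that can be extracted from two heat baths when the working medium and its driving may both be chosen freely. The baths are free Fermi or Bose gases with smooth spectral functions of finite bandwidth, Γ bounds the squared norms of the coupling operators, and the medium is any finite quantum system. The answer is a min–max formula involving only two-level quantities and one internal temperature. The upper bound holds for the exact Hamiltonian dynamics, with an error that is uniform in the size of the medium and in the driving. Explicit cycles approach it. For flat baths it follows that, to leading order in Γ, no medium beats the optimal two-level engine by more than a factor 1.58, and that every engine obeys a Curzon–Ahlborn trade-off between power and efficiency. For the same baths and in the same limit, the best $d$-level medium falls short of the optimum by an amount asymptotic to $K\Gamma/\ln^2 d$, with an explicit $K>0$.

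## I. Introduction

Two heat baths are given, together with a limit on how strongly one may couple to them. If the working medium may be any quantum system, driven in any way, how much power can be extracted? How large must the medium be to come close to that value? We answer both questions at weak coupling.

For a two-level medium the problem was solved by Cavina, Mari, Carlini and Giovannetti [1]. They constrained the damping rates by $\gamma_h+\gamma_c=\Gamma$, found that the best protocol is an infinitesimal Otto cycle, and obtained the ceiling $0.0696\,\Gamma T_h$. They left aside the cost of switching the couplings, which requires a microscopic treatment. Their solution was extended to arbitrary spectral densities in [2]. Larger media have been optimized for slow [3] and for fast [4] driving. Degeneracy, criticality and collective coupling can give superextensive power or near-Carnot efficiency [3–9], when what is specified is a relaxation time or a coupling per particle.

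General bounds on power and heat currents are also known [8,10,11], but their coefficients depend on the engine. Whitney's bound [12] is sharp, but concerns noninteracting steady-state conductors with unconstrained coupling. We know of no earlier determination of the optimum over all media at given coupling strength.

Since the secular approximation fails for large or rapidly driven media, we start from a Hamiltonian. We set $\hbar=k_B=1$ and fix a unit of energy. A $d$-level system $S$ interacts with baths $\alpha=h,c$ through

$$
H(t)=H_S(t)+H_h+H_c+\sum_\alpha\big[A_\alpha^\dagger(t)\otimes B_\alpha+A_\alpha(t)\otimes B_\alpha^\dagger\big].\tag{1}
$$

The baths are free gases, both fermionic or both bosonic, initially at temperatures $T_h>T_c>0$. Each $B_\alpha$ is linear in the annihilation operators. With $f_\alpha(\omega):=1/(1+e^{\omega/T_\alpha})$, for either statistics we can write

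$$
\begin{aligned}
\langle B_\alpha^\dagger(t')B_\alpha(t)\rangle&=\int\frac{d\omega}{2\pi}R_\alpha f_\alpha\, e^{-i\omega(t-t')},\\
\langle B_\alpha(t)B_\alpha^\dagger(t')\rangle&=\int\frac{d\omega}{2\pi}R_\alpha(1-f_\alpha)\,e^{-i\omega(t-t')}.
\end{aligned}\tag{2}
$$

The continuum limit is taken first, at fixed time. We assume throughout that the spectral function $R_\alpha(\omega)\ge0$ is smooth, not identically zero, and compactly supported, inside $(0,\infty)$ for bosons. For fermions, $S$ has a parity operator $\Pi$ that commutes with $H_S$ and anticommutes with the $A_\alpha$. No other conservation law is imposed.

An *engine* is a choice of $d<\infty$, of an initial state of $S$ uncorrelated with the baths, and of bounded piecewise continuous controls $H_S(t)$, $A_\alpha(t)$ such that

$$
\gamma_h(t)+\gamma_c(t)\le\Gamma,\qquad \gamma_\alpha:=\|A_\alpha A_\alpha^\dagger+A_\alpha^\dagger A_\alpha\|.\tag{3}
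$$

For tunnelling into one orbital of an arbitrary interacting system, $\gamma_\alpha R_\alpha$ is the bare tunnel rate. For a two-level system with $R_\alpha=1$, Eq. (3) is the coupling budget of Ref. [1].

Let $Q_\alpha(t)$ be the decrease of $H_\alpha$ between measurements at times $0$ and $t$ [13]. We fix real weights $u_h,u_c$ and maximize the *output* $Q:=u_hQ_h+u_cQ_c$. For $u=(1,1)$, $\langle Q\rangle$ is the extracted work up to the bounded change in the system and interaction energies. Its long-time rate is then the power, with all switching costs included. Other weights describe cooling and the trade-off with efficiency.

We first state the general solution and explain its meaning. We then specialize to flat baths, for which we also find the dependence on $d$. The proofs are in the Appendices.

## II. Maximum power at fixed coupling

According to the golden rule, a two-level system with gap $\omega$ and excited population $q$ absorbs quanta from bath $\alpha$, per unit coupling, at the rate

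$$
I_\alpha(\omega,q):=R_\alpha(\omega)\,[f_\alpha(\omega)-q].
$$

Each quantum brings it the energy $\omega$ and the entropy $\ell(q):=\ln[(1-q)/q]$. Define

$$
G_\alpha(\theta):=\sup_{\omega,\;0<q<1}I_\alpha(\omega,q)\,[u_\alpha\omega-\theta\,\ell(q)],\tag{4}
$$

$$
\mathcal P:=\inf_{\theta>0}\,\max\{G_h(\theta),G_c(\theta)\}.\tag{5}
$$

The functions $G_\alpha$ are finite, convex and non-negative.

**Theorem 1.** *Consider the model (1)–(3).*

*(i) For each $\theta>0$ there are $C,\Gamma_0>0$, depending only on $\theta$, $u$ and the baths, such that every engine with $\Gamma\le\Gamma_0$ satisfies, for all $t\ge\Gamma^{-1/2}$,*

$$
\langle Q(t)\rangle\le\Gamma t\,\big[\max_\alpha G_\alpha(\theta)+C\Gamma^{1/4}\big]+\theta\ln d.\tag{6}
$$

*The probability that $Q(t)$ exceeds the right-hand side by $y>0$ is at most $\exp(-\Gamma^{1/4}y/\theta)$.*

*(ii) For each $\epsilon>0$ there is a medium which, for all small enough $\Gamma$, admits a periodic driving with $\liminf_{t\to\infty}\langle Q(t)\rangle/t\ge\Gamma(\mathcal P-\epsilon)$.*

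*Consequently*

$$
\lim_{\Gamma\to0}\;\frac1\Gamma\;\sup_{\rm all\ engines}\;\limsup_{t\to\infty}\frac{\langle Q(t)\rangle}{t}=\mathcal P .\tag{7}
$$

The supremum in (7) is taken before the limit $\Gamma\to0$. It therefore includes media whose level spacings are far below $\Gamma$, and drivings faster than the bath correlation time. The upper bound also covers thermoelectric devices. One measures $\omega$ from the chemical potential of each bath and absorbs the resulting phase into $A_\alpha(t)$.

## III. Physical meaning of θ

The origin of (5) is simplest to see for a master equation. Consider the generator

$$
\begin{aligned}
\mathcal M Y=-i[H',Y]+\sum_\alpha\int\frac{d\omega}{2\pi}R_\alpha\Big(&f_\alpha\big[e^{\chi u_\alpha\omega}\hat A_\alpha^\dagger Y\hat A_\alpha-\tfrac12\{\hat A_\alpha\hat A_\alpha^\dagger,Y\}\big]\\
+\,(1-&f_\alpha)\big[e^{-\chi u_\alpha\omega}\hat A_\alpha Y\hat A_\alpha^\dagger-\tfrac12\{\hat A_\alpha^\dagger\hat A_\alpha,Y\}\big]\Big).
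\end{aligned}\tag{8}
$$

Here $H'$ is Hermitian, $\chi$ is a counting field for $Q$, and the jump operators $\hat A_\alpha(\omega)$ obey the sum rule

$$
\int\frac{d\omega}{2\pi}\{\hat A_\alpha,\hat A_\alpha^\dagger\}\le\gamma_\alpha.\tag{9}
$$

Set $\chi=0$ and, as in Ref. [14], work in the eigenbasis of the state $\rho=\sum_np_n|n\rangle\langle n|>0$. Let $X_n:=-\ln p_n$, and let $\mu:=\sum_np_n\delta_{X_n}$ be the distribution of this stochastic entropy.

We call *contact* a quadruple $(\alpha,\omega,X,X')$. Its population $q$ is defined by $\ell(q)=X'-X$, and its current is $I=I_\alpha(\omega,q)$. A finite measure $\nu$ on contacts has an output $J$, a divergence $D$ and two loads $U_\alpha$:

$$
\begin{gathered}
J:=\int u_\alpha\omega I\,d\nu,\qquad D:=\int I\,(\delta_{X'}-\delta_X)\,d\nu,\\
U_\alpha:=\int_{{\rm bath}\ \alpha}[(1-q)\delta_X+q\,\delta_{X'}]\,d\nu .
\end{gathered}\tag{10}
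$$

Give the contact $(\alpha,\omega,X_n,X_m)$ the weight $(p_n+p_m)|\langle n|\hat A_\alpha(\omega)|m\rangle|^2d\omega/2\pi$. Then $J=\partial_\chi{\rm Tr}\,\mathcal M\rho$ is the output rate. The diagonal elements of (8) and (9) give, for any function $\psi$,

$$
\sum_n\psi(X_n)\langle n|\mathcal M\rho|n\rangle=\int\psi\,dD,\qquad U_\alpha\le\gamma_\alpha\mu.\tag{11}
$$

The choice $\psi(X)=X$ yields the rate of change of the von Neumann entropy, $\dot S=\int I\ell(q)\,d\nu$. Hence

$$
J-\theta\dot S\le\gamma_hG_h(\theta)+\gamma_cG_c(\theta).\tag{12}
$$

Integrating over time gives (6) with no error term. Each bath sees the medium as a mixture of two-level systems. The most that the rest of the medium can do is to move entropy reversibly among them, and $\theta$ is the temperature at which this exchange takes place. The endoreversible structure postulated by Curzon and Ahlborn [15] thus emerges as the optimum.

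The medium that achieves this is a long ladder whose rung $X$ contains of order $e^X$ states. Hot and cold contacts move it along the ladder with different step lengths, balanced so that the walk has no drift. It then rarely visits the ends, and each bath meets the population that suits it best (Appendix C).

The argument leading to (12) does not prove Theorem 1(i). Known error bounds for master equations [16] are in trace norm, and converting them into bounds on entropy costs a factor $\ln d$. We replace the entropy by a Schatten norm of index close to one, in which the whole Dyson series can be controlled independently of $d$ (Appendices A and B).

## IV. The flat-band case

Let $u=(1,1)$, and define

$$
g(T,\theta):=\max_{0<a,q<1}(a-q)\,[T\ell(a)-\theta\ell(q)],\qquad g_\alpha:=g(T_\alpha,\cdot\,).\tag{13}
$$

This is the largest work of a two-level Otto cycle with complete thermalizations. For $R_\alpha=1$, the maximum power of a two-level engine is $\Gamma g(T_h,T_c)/4$ [1,2].

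There is a unique $\theta_*\in(T_c,T_h)$ with $g_h(\theta_*)=g_c(\theta_*)$. The corresponding maximizers $(a_\alpha,q_\alpha)\in(0,\frac12)^2$ are unique (Appendix D). We call the baths *flat* if $R_\alpha\le1$ everywhere and $R_\alpha=1$ near the optimal gap $T_\alpha\ell(a_\alpha)$. Then $G_\alpha=g_\alpha$ near $\theta_*$, where the two slopes have opposite signs. By convexity,

$$
\mathcal P=g(T_h,\theta_*)=g(T_c,\theta_*).\tag{14}
$$

Introduce the constants

$$
c_1:=\max_x\frac{x^2}{4\cosh^2(x/2)}\approx0.4392,\qquad c_2:=\max_x\frac{x}{1+e^x}\approx0.2785 .
$$

**Corollary.** *If $R_h,R_c\le1$, then*

$$
\mathcal P\le\frac{c_1}{4}\big(\sqrt{T_h}-\sqrt{T_c}\big)^2\le\frac{c_1}{c_2}\,\frac{g(T_h,T_c)}4,\qquad \frac{c_1}{c_2}<1.58 .\tag{15}
$$

*Consider moreover any sequence of engines with $\Gamma\to0$ whose long-time heat currents, divided by $\Gamma$, converge to $j_h>0$ and $j_c$. If $\eta:=1+j_c/j_h>0$, then $\eta<\eta_C:=1-T_c/T_h$ and*

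$$
j_h+j_c\le\frac{c_1}{4}\,T_h\,\frac{\eta\,(\eta_C-\eta)}{1-\eta}.\tag{16}
$$

For $T_c\to T_h$ the ratio of $\Gamma\mathcal P$ to the two-level optimum tends to one. For $T_c\to0$, Eq. (14) becomes $g(T_h,\theta_*)=c_2\theta_*$. Its numerical solution is $\theta_*\approx0.305\,T_h$, so that

$$
\Gamma\mathcal P\approx0.0848\,\Gamma T_h .\tag{17}
$$

This is about 22% above the two-level ceiling of Ref. [1]. In this setting, therefore, interactions, degeneracy and coherence can give an unbounded gain in power only by increasing the norm (3) of the coupling.

## V. Maximum power of a d-level medium

We keep $u=(1,1)$ and flat baths. Let $\ell_\alpha:=\ell(q_\alpha)$. The entropy currents of the two optimal contacts are

$$
\sigma_\alpha:=(a_\alpha-q_\alpha)\ell_\alpha=-g_\alpha'(\theta_*),\qquad\sigma_h>0>\sigma_c .
$$

Define time fractions $\lambda_\alpha>0$ by $\sum_\alpha\lambda_\alpha=1$ and $\sum_\alpha\lambda_\alpha\sigma_\alpha=0$, and put

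$$
v_\alpha:=\tfrac12\sigma_\alpha\ell_\alpha(1-2q_\alpha),\qquad v:=\sum_\alpha\lambda_\alpha v_\alpha,\qquad\kappa:=\sum_\alpha\lambda_\alpha g_\alpha''(\theta_*).\tag{18}
$$

Both $v$ and $\kappa$ are strictly positive (Appendix D).

**Theorem 2.** *For flat baths, let $P_d(\Gamma)$ be the supremum of the long-time power over engines with $d$ levels. As $d\to\infty$, both $\liminf_{\Gamma\to0}P_d/\Gamma$ and $\limsup_{\Gamma\to0}P_d/\Gamma$ equal*

$$
\mathcal P-\frac{2\pi^2v^2}{\kappa}\,\frac{1+o(1)}{\ln^2d}.\tag{19}
$$

Since $P_d$ is nondecreasing in $d$, no fixed finite medium attains $\mathcal P$. For a register of $N$ qubits the deficit is of exact order $N^{-2}$.

The mechanism is as follows. The stochastic entropy is essentially confined to $[0,\ln d]$, while the optimal contacts make its distribution diffuse. Counteracting the diffusion costs $v^2/2\kappa$ times the Fisher information of the distribution. The least costly profile is $\sin^2(\pi X/\ln d)$, familiar from optimal quantum clocks [17].

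## VI. Conclusions

For Gaussian baths of finite bandwidth and weak coupling, the optimization over all finite working media and all drivings reduces to the min–max problem (5). For flat baths the two-level engine of Ref. [1] is within a small constant factor of this optimum, and the remaining gap closes as $1/\ln^2d$.

Our results concern the leading order in $\Gamma$, and we do not claim that the exponent $1/4$ in (6) is optimal. The engines that approach the bound use unrestricted control of the medium. With restricted controls or additional conservation laws the upper bounds remain valid, but need not be attained.

## Appendix A: Expansion in time windows

We work in the interaction picture, which preserves (3). Let $U$ be the propagator over a time interval and $\rho_B$ the thermal state of the baths. Put $H_u:=\sum_\alpha u_\alpha H_\alpha$ and

$$
\Phi(Y):={\rm Tr}_B\big[U_\chi(Y\otimes\rho_B)U_\chi^\dagger\big],\qquad U_\chi:=e^{-\chi H_u/2}\,U\,e^{\chi H_u/2}.
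$$

This map is completely positive. For the interval $[0,t]$ it satisfies ${\rm Tr}\,\Phi(\rho)=\langle e^{\chi Q(t)}\rangle$.

We denote by $\|\Phi\|$ the norm induced by the Schatten norm $\|\cdot\|_r$. For completely positive maps it is attained on positive matrices [18]. In the next lemma, part (a) is the coarse-grained master equation of Ref. [19], and part (b) is an elementary relative of the polymer expansion of Ref. [20].

**Lemma 1.** *There is a constant $c$, depending only on $u$ and the baths, for which the following holds whenever $|\chi|\le1$ and $r\ge1$. Divide an interval into $N$ windows of lengths $\tau_j$. Let $\Phi$ be the map of the interval and $\Phi_j$ those of the windows.*

*(a) The second-order term $\mathcal M_j$ of $\Phi_j$ has the form (8)–(9), with $\gamma_\alpha$ replaced by its integral over the window. This term and its first two $\chi$-derivatives have norm at most $c\Gamma\tau_j$. Moreover*

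$$
\|\Phi_j\|\le e^{c\Gamma\tau_j},\qquad\|\Phi_j-e^{\mathcal M_j}\|\le(c\Gamma\tau_j)^2e^{c\Gamma\tau_j}.
$$

*(b) If $\|\Phi_j\|\le M_j$ and $\Lambda\ge\max\{1,e^{c\Gamma\tau_j}/M_j\}$ for all $j$, then*

$$
\|\Phi-\Phi_N\cdots\Phi_1\|\le M_1\cdots M_N\,\big(e^{c\Gamma N\Lambda^2}-1\big).\tag{A1}
$$

*Proof.* Expand $U_\chi$ and $U_\chi^\dagger$ in Dyson series and apply Wick's theorem. Each term is indexed by a set of pairs of times, with labels specifying the bath, the side of $Y$, and the choice of $A$ or $A^\dagger$. It is a product of correlation functions, a sign, and a time-ordered product of left and right multiplications by coupling operators. Each multiplication has norm at most $\sqrt\Gamma$, whatever $r$ and $d$ are.

The correlation functions are those of (2), with an extra factor $e^{\pm\chi u_\alpha\omega}$ for pairs joining the two sides. They are Fourier transforms of smooth compactly supported functions. After summing over labels, a pair $t'<t$ therefore contributes at most $\Gamma k(t-t')$, where $k(t)=C(1+t)^{-3}$. The same bound covers two $\chi$-derivatives. Choose $c\ge\int_0^\infty(1+t)k(t)\,dt$.

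(a) The terms with $n$ pairs in window $j$ have total norm at most $(c\Gamma\tau_j)^n/n!$. This gives all the norm bounds, and also justifies taking the continuum limit term by term.

Inserting (2) into the term with $n=1$ gives (8), with

$$
\hat A_\alpha(\omega)=\int_{\rm window}e^{i\omega t}A_\alpha(t)\,dt .
$$

Pairs joining the two sides give the jump terms. Pairs on one side give $-ZY-YZ^\dagger$ for an operator $Z$. The time ordering disappears from $Z+Z^\dagger$, which gives the anticommutators, while $Z-Z^\dagger$ gives $H'$. The sum rule (9) follows from Plancherel's identity.

(b) Call a pair a *link* if its two times lie in different windows. Every link straddles a window boundary, so the integral of $\Gamma k$ over all links is at most $c\Gamma N$.

Fix $n$ labelled links and sum over all the other pairs. For bosons the result is a composition of one factor per window. A window containing no end of a link contributes exactly $\Phi_j$. There are at most $2n$ other windows. Apart from the weights of the links, each contributes a factor of norm at most $e^{c\Gamma\tau_j}\le\Lambda M_j$.

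For fermions each crossing of two pairs along the closed time contour gives a minus sign. Internal pairs of different windows never cross, so the factorization persists. Consider a window containing no end of a link. One of its pairs crosses a link exactly when the pair joins the two sides and the link straddles the window. The number of pairs joining the two sides has the parity of the number of left multiplications. The window therefore contributes either $\Phi_j$ or $Y\mapsto\Pi\,\Phi_j(\Pi Y)$, and these maps have equal norms.

The terms with $n$ links thus have total norm at most $M_1\cdots M_N(c\Gamma N\Lambda^2)^n/n!$. The term with $n=0$ is $\Phi_N\cdots\Phi_1$. ∎

For a run of consecutive windows $j,\dots,k$ and a state $\rho$, define the *coarse-grained output*

$$
\tilde Q:=\partial_\chi{\rm Tr}\,[e^{\mathcal M_k}\cdots e^{\mathcal M_j}\rho]\,\big|_{\chi=0}.
$$

**Lemma 2.** *Consider a family of engines with $\Gamma\to0$, with windows of lengths between $b\Gamma^{-1/2}$ and $\Gamma^{-1/2}$ for a fixed $b>0$. Suppose there are constants $p,B$ such that, for each fixed $z$,*

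$$
\tilde Q\le p\,\Gamma t+B+o(1)
$$

*uniformly over states and over runs of duration $t\le z/\Gamma$. Then*

$$
\limsup_{\Gamma\to0}\,\limsup_{t\to\infty}\,\langle Q(t)\rangle/\Gamma t\le p .
$$

*Replacing $u$ by $-u$ gives the corresponding statement for lower bounds.*

*Proof.* Take $r=1$ and group the windows into blocks of duration $(z-o(1))/\Gamma$. A block contains $O(\Gamma^{-1/2})$ windows. By Lemma 1 with $M_j=e^{c\Gamma\tau_j}$, its map differs by $o(1)$ from the product of the $e^{\mathcal M_j}$. Taylor's formula then gives, for $0<\chi\le1$,

$$
\|\Phi_{\rm block}\|=\max_\rho{\rm Tr}\,\Phi_{\rm block}(\rho)\le1+\chi(pz+B)+C(z)\chi^2+o(1).
$$

Given $\epsilon>0$, choose $z$ large, then $\chi$ small, then $\Gamma$ small, so that this is at most $e^{\chi(p+\epsilon)z}$.

Now apply (A1) with $N$ blocks as windows, using the bound $e^{cz}$ for an incomplete last block. Since $\Lambda$ is independent of $\Gamma$, we get

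$$
\ln\langle e^{\chi Q}\rangle\le N[\chi(p+\epsilon)z+O(\Gamma)]+O(1).
$$

Jensen's inequality completes the proof. ∎

## Appendix B: Proof of the upper bound

Let $0<s\le\min\{1,\theta\}$, and put $r=1+s$, $\chi=s/\theta$ and $G=\max_\alpha G_\alpha(\theta)$. We differentiate the $r$-norm along the semigroup generated by $\mathcal M_j$, as in Gross's method [21]. For $Y>0$ with eigenvalues $y_n$, Eq. (8) gives

$$
{\rm Tr}[Y^s\mathcal M_jY]=\sum_{\alpha,n,m}\int\frac{d\omega}{2\pi}\,|\langle n|\hat A_\alpha|m\rangle|^2\,R_\alpha\,\beta(y_n,y_m),\tag{B1}
$$

where

$$
\beta(x,y):=\big(e^{\chi u_\alpha\omega}y^s-x^s\big)\big(f_\alpha x-(1-f_\alpha)e^{-\chi u_\alpha\omega}y\big).
$$

We claim that

$$
R_\alpha\,\beta(x,y)\le(sG/\theta+Cs^2)(x^r+y^r).\tag{B2}
$$

By homogeneity we may take $x=1-q$ and $y=q$. The first factor of $\beta$ is then $x^s(e^{s\zeta}-1)$, with $\zeta=u_\alpha\omega/\theta-\ell(q)$.

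The frequency $\omega$ ranges over a compact set. Hence there is $q_0>0$, independent of $s$, such that the two factors of $\beta$ have opposite signs when $q\notin[q_0,1-q_0]$. In that case (B2) holds because $G\ge0$. For $q\in[q_0,1-q_0]$ we have, uniformly,

$$
\beta=s\zeta(f_\alpha-q)+O(s^2),\qquad x^r+y^r=1+O(s),
$$

and (B2) follows from (4).

Insert (B2) into (B1) and use the sum rule:

$$
{\rm Tr}[Y^s\mathcal M_jY]\le\Gamma\tau_j\,(sG/\theta+Cs^2)\,{\rm Tr}\,Y^r .
$$

Along $Y(z)=e^{z\mathcal M_j}Y$, which stays positive, we have $\partial_z\ln\|Y\|_r={\rm Tr}[Y^s\mathcal M_jY]/{\rm Tr}\,Y^r$. Therefore

$$
\|e^{\mathcal M_j}\|\le\exp[\Gamma\tau_j(sG/\theta+Cs^2)].
$$

Divide $[0,t]$ into equal windows of length $\tau\in[\frac12\Gamma^{-1/2},\Gamma^{-1/2}]$. By Lemma 1(a) we can take

$$
M_j=\exp[\Gamma\tau(sG/\theta+Cs^2)+C\Gamma^2\tau^2],\qquad\Lambda=e^c .
$$

Hölder's inequality and $\|\rho\|_r\le1$ give ${\rm Tr}\,\Phi(\rho)\le d^{\,s}\|\Phi\|$. Equation (A1) now yields

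$$
\frac1\chi\ln\langle e^{\chi Q}\rangle\le\theta\ln d+\Gamma t\Big[G+C\Big(s+\frac{\Gamma\tau}s+\frac1{s\tau}\Big)\Big].
$$

Choose $s=\Gamma^{1/4}$. The inequalities of Jensen and Markov give the two assertions of Theorem 1(i). ∎

## Appendix C: Construction of the optimal engines

### 1. Cycles of strokes

Fix a basis of states of definite parity. For bosons the parity is just a label. A *stroke* consists of a bath $\alpha$ and a set of disjoint ordered pairs $(i,j)$ of states of opposite parity, with gaps $\omega_{ij}$. During the stroke the other bath is decoupled and

$$
H_S=\sum_{(i,j)}\omega_{ij}|j\rangle\langle j|,\qquad A_\alpha=\sqrt\Gamma\sum_{(i,j)}|i\rangle\langle j| .
$$

This satisfies (3). A *cycle* repeats a finite list of strokes with durations $t_k\Gamma^{-1/2}$, where $t_k>0$ and $\sum_kt_k=1$.

The *averaged chain* of a cycle is a classical Markov chain on the basis. For each of its pairs, stroke $k$ contributes the rate $t_kR_\alpha f_\alpha$ for $i\to j$ and the rate $t_kR_\alpha(1-f_\alpha)$ for $j\to i$, evaluated at $\omega_{ij}$. These jumps have outputs $\pm u_\alpha\omega_{ij}$. If the chain is irreducible with stationary output rate $J_\infty$, then

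$$
\liminf_{\Gamma\to0}\,\liminf_{t\to\infty}\,\langle Q(t)\rangle/\Gamma t\ge J_\infty.\tag{C1}
$$

To prove this, take the strokes as windows. The adjoint of each $\mathcal M_k$ preserves diagonal matrices. The function $|\langle i|\hat A_\alpha(\omega)|j\rangle|^2/(2\pi\Gamma\tau_k)$ is a Fejér kernel, which tends to $\delta(\omega-\omega_{ij})$. By the Trotter formula, $\tilde Q$ differs by $o(1)$ from the mean output of the chain over the time $\Gamma t\le z$. By irreducibility that mean is at least $J_\infty\Gamma t-B$, with $B$ independent of $z$. Lemma 2 gives (C1).

### 2. From contacts to cycles

In the next lemma, norms of measures are total variation norms.

**Lemma 3.** *Fix $\lambda_h,\lambda_c>0$ with sum one, and let $L$ be large. Let $\nu$ be a measure on contacts with $X,X'\in[\sqrt L,L]$ and $\omega\in{\rm supp}\,R_\alpha$. Suppose that for some probability measure $m$,*

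$$
\sum_\alpha\|U_\alpha-\lambda_\alpha m\|+L\|D\|+L^{-3}\le\epsilon,
$$

*with $\epsilon$ small. Then there is a cycle on at most $Ce^L$ states whose averaged chain is irreducible and has $J_\infty\ge J-C\epsilon$. The constant $C$ does not depend on $L$, $\nu$ or $\epsilon$.*

*Proof.* Round $X$, $X'$ and $\omega$ to grids of spacing $L^{-4}$, and round $m$ likewise. Populations and currents change by $O(L^{-4})$, and taking images of measures does not increase their norms. The hypothesis therefore persists, with $C\epsilon$ in place of $\epsilon$.

Next we cancel $D$. Pick $\omega_0\ne0$ with $R_h(\omega_0)>0$. If $|X-X'|\le|\omega_0|/2T_h$, the contact $(h,\omega_0,X,X')$ carries a current of fixed sign, bounded away from zero. By exchanging $X$ and $X'$ we can thus send current in either direction between such points.

Join each grid point to a fixed one by a path of $O(L)$ such steps. Since $D$ has total mass zero, it can be cancelled along these paths by adding a weight $O(L\|D\|)$. We also add tiny opposite currents along every path, and one such contact with $X=X'$ and tiny weight. Now $D=0$, while $J$ and the loads have changed by $O(\epsilon)$.

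At each grid point $X$ place $n_X$ states, half of each parity, where $n_X$ is the smallest positive even integer with

$$
n_Xe^{-X}\ge\max_\alpha U_\alpha(\{X\})/\lambda_\alpha .
$$

Then $\mathcal Z:=\sum_Xn_Xe^{-X}=1+O(\epsilon)+O(L^5e^{-\sqrt L})$, and the number of states is at most $\mathcal Ze^L$.

Share a contact of weight $w$ equally among the $n_Xn_{X'}/2$ ordered pairs of opposite parity located at $X$ and $X'$. Each pair receives the time fraction

$$
\frac{2w}{n_Xn_{X'}(e^{-X}+e^{-X'})} .
$$

A state at $X$ is then engaged with bath $\alpha$ for the total fraction $U_\alpha(\{X\})/(n_Xe^{-X})\le\lambda_\alpha$.

By the Birkhoff–von Neumann theorem, non-negative edge weights on a bipartite multigraph with vertex sums at most one are a convex combination of matchings. Hence the fractions for bath $\alpha$ are realized by strokes of total duration $\lambda_\alpha$.

Give each state at $X$ the probability $e^{-X}/\mathcal Z$. In the averaged chain, a contact of weight $w$ then carries the current $wI/\mathcal Z$. The net flow into a state at $X$ is $D(\{X\})/(n_X\mathcal Z)=0$. So this distribution is stationary, with output rate $J/\mathcal Z$. The paths connect all grid points and the contact with $X=X'$ connects the two parities, so the chain is irreducible. ∎

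### 3. Proof of Theorem 1(ii)

Let $\mathcal C$ be the convex hull of the points $(\sigma,j)=(I_\alpha\ell(q),\,u_\alpha\omega I_\alpha)$, over all $\alpha$, $q$ and $\omega\in{\rm supp}\,R_\alpha$. On $\mathcal C$, $j$ is bounded and $\sigma$ is bounded below. Moreover $\sigma$ takes negative values (for $q$ between $f_\alpha$ and $\frac12$) and arbitrarily large ones (for $q\to0$).

The function $F(\sigma_0):=\sup\{j:(\sigma,j)\in\mathcal C,\ \sigma\le\sigma_0\}$ is concave, nondecreasing and finite near $0$. A supergradient $\theta\ge0$ at $0$ gives $j-\theta\sigma\le F(0)$ on $\mathcal C$. Hence $\mathcal P\le F(0)$. If the supergradient vanishes, this follows by letting $\theta\downarrow0$ in (5), since $\sigma$ is bounded below.

We can therefore find a point of $\mathcal C$ with $\sigma\le0$ and $j>\mathcal P-\epsilon$. Mixing in a small amount of a point with very large $\sigma$ makes $\sigma=0$. Mixing in idle contacts ($q=f_\alpha$) ensures that both baths occur. We obtain finitely many triples $(\alpha_k,\omega_k,q_k)$, with probabilities $w_k$, such that

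$$
\sum_kw_kI_k\ell(q_k)=0,\qquad\sum_kw_ku_{\alpha_k}\omega_kI_k>\mathcal P-\epsilon.\tag{C2}
$$

Let $\lambda_\alpha$ be the total weight of bath $\alpha$. Let $m(x)=m_1(x/L)/L$, where $m_1$ is a smooth probability density supported in $(\frac13,\frac23)$. Give the contact $(\alpha_k,\omega_k,x,x+\ell(q_k))$ the weight $w_km(x)\,dx$. Then $\|U_\alpha-\lambda_\alpha m\|=O(L^{-1})$, and

$$
D=\sum_kw_kI_k\,[m(\cdot-\ell(q_k))-m].
$$

The first-order Taylor term of $D$ vanishes by (C2), so $\|D\|=O(L^{-2})$. For large $L$, Lemma 3 and (C1) give the claim. ∎

## Appendix D: Properties of g

Put $n(x):=1/(1+e^x)$ and $n_1:=-n'$. With $x=\ell(a)$ and $y=\ell(q)$, the function $g$ is the maximum of

$$
F(x,y)=[n(x)-n(y)](Tx-\theta y).
$$

It is symmetric, convex and homogeneous of degree one, and it vanishes for $T=\theta$.

**The maximizer.** Let $T>\theta$. Then $F$ is positive exactly on the cone $0<x<y<Tx/\theta$ and on its mirror image under $(x,y)\to(-x,-y)$. It tends to zero at the boundary of the cone and at infinity within it, locally uniformly in the temperatures. So a maximizer exists in the cone. The critical point equations are equivalent to

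$$
\frac{n_1(y)}{n_1(x)}=\frac\theta T,\qquad k(x)=k(y),\qquad k(x):=x\,n_1(x)-n(x).
$$

We have $k'=n_1\,[2-x\tanh(x/2)]$, which changes sign once, at a point $x_*>0$. Thus $x<x_*<y$, and along the curve $k(x)=k(y)$ we have $dy/dx<0$. Since $n_1$ decreases on $(0,\infty)$, the ratio $n_1(y)/n_1(x)$ has positive derivative in $x$ along this curve. The maximizer is therefore unique up to the mirror symmetry. It is smooth in $\theta$, with $dx/d\theta>0>dy/d\theta$.

It follows that $\partial_\theta g=-[n(x)-n(y)]\,y<0$ and $\partial_\theta^2g>0$. Also $\partial_Tg=[n(x)-n(y)]\,x>0$, and homogeneity gives $\partial_T^2g>0$. This proves that $\theta_*$ is unique and that $\kappa>0$.

For the cold contact the roles of $x$ and $y$ are exchanged, so $\ell_h>x_*>\ell_c>0$. Hence

$$
v=\tfrac12\lambda_h\sigma_h\,[\ell_h\tanh(\ell_h/2)-\ell_c\tanh(\ell_c/2)]>0 .
$$

**Proof of the Corollary.** On the cone,

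$$
(Tx-\theta y)(y-x)\le(\sqrt T-\sqrt\theta)^2xy,
$$

with equality when $y=x\sqrt{T/\theta}$. Since $n_1(z)\le c_1/z^2$, we have $n(x)-n(y)\le c_1(1/x-1/y)$. If $x$ maximizes $x\,n(x)$, we also have $n(x)-n(y)\ge c_2(1/x-1/y)$. Therefore

$$
c_2(\sqrt T-\sqrt\theta)^2\le g(T,\theta)\le c_1(\sqrt T-\sqrt\theta)^2.\tag{D1}
$$

Choosing $x$ to maximize $x^2n_1(x)$ shows that the upper bound is asymptotically exact as $\theta\to T$.

For $R_\alpha\le1$ and $u_\alpha>0$ we have $G_\alpha(\theta)\le g(u_\alpha T_\alpha,\theta)$. Take $u_c=1$ and $2\sqrt\theta=\sqrt{u_hT_h}+\sqrt{T_c}$. Then

$$
\mathcal P\le\frac{c_1}4\big(\sqrt{u_hT_h}-\sqrt{T_c}\big)^2.\tag{D2}
$$

For $u_h=1$, this and (D1) give (15).

By Theorem 1, the right-hand side of (D2) bounds $(u_h-1+\eta)j_h$ for every $u_h>0$. It has a double zero at $u_h=T_c/T_h$, which forces $\eta<\eta_C$. The choice $u_h=(1-\eta)^2T_h/T_c$ then gives (16). ∎

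## Appendix E: Dependence of the maximum power on d

Let $K_w(x):=[\pi w\cosh(x/w)]^{-1}$, and let $m$ be the convolution of $K_w$ with any probability measure. Then $|m^{(j)}|\le C_jw^{-j}m$. Hence $h:=\ln m$ satisfies $h^{(j)}=O(w^{-j})$ for $j\ge1$, uniformly in that measure. The Fisher information of $m$ is

$$
\mathcal F:=\int h'^2m\,dx=-\int h''m\,dx .
$$

### 1. Upper bound

Put $L=\ln d$ and $w=\epsilon L$. Constants in error terms may depend on the fixed number $\epsilon>0$. For a state $\rho>0$ let $m=K_w*\mu$, and define

$$
V(\rho):=\theta_*S-\frac v\kappa\int m\ln m\,dx+b\,S\mathcal F,\tag{E1}
$$

with a constant $b$ to be fixed below. For fixed $d$, this is a bounded, smooth, symmetric function of the eigenvalues. Its gradient plays the role of the costate of Ref. [1].

**The gradient.** For any function $\varphi$ we have $d\int\varphi\,d\mu=\sum_n(\varphi-\varphi')(X_n)\,dp_n$. Hence $dV=\sum_n[\theta_*X_n+\psi(X_n)]\,dp_n$, where

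$$
\begin{gathered}
\psi(X)=-\frac v\kappa(\varphi-\varphi')+b\mathcal FX+bS(\xi-\xi'),\\
\varphi:=K_w*h,\qquad\xi:=-K_w*(2h''+h'^2).
\end{gathered}
$$

Since $S\le L$, we have $\psi^{(j)}=O(L^{-j})$ for $j=1,2,3$. Integration by parts gives $\int\varphi'd\mu=\int\xi'd\mu=0$ and $\int\varphi''d\mu=-\mathcal F$. Jensen's inequality gives $\int\varphi'^2d\mu\le\mathcal F$. Thus, up to errors $O(L^{-3})$,

$$
\int\psi'd\mu=\Big(b-\frac v\kappa\Big)\mathcal F,\qquad\int\psi''d\mu=\frac v\kappa\mathcal F,\qquad\int\psi'^2d\mu\le\frac{v^2}{\kappa^2}\mathcal F.\tag{E2}
$$

**One contact.** Along the evolution generated by (8), Eq. (11) gives $J-\dot V=\int R_\alpha\Delta\,d\nu$. Here, with $a=f_\alpha(\omega)$ and $\ell=\ell(q)$,

$$
\Delta:=(a-q)\,[T_\alpha\ell(a)-\theta_*\ell-\psi(X')+\psi(X)].
$$

Put $\Xi_\alpha:=g_\alpha(\theta_*+\psi')-v_\alpha\psi''$, which equals $\mathcal P+O(L^{-1})$. We claim that, uniformly over contacts and states,

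$$
\Delta\le(1-q)\,\Xi_\alpha(X)+q\,\Xi_\alpha(X')+o(L^{-2}).\tag{E3}
$$

By the mean value theorem, $\Delta$ is the function maximized in (13), evaluated at a temperature $\theta_*+O(L^{-1})$. Suppose first that $(a,q)$ lies outside a fixed neighbourhood of the two maximizers. By Appendix D, $\Delta$ is then below $\mathcal P$ by a fixed amount for large $L$, and (E3) holds.

Inside the neighbourhood, expand $\psi$ about $x=(1-q)X+qX'$. This gives

$$
\Delta\le g_\alpha(\theta_*+\psi'(x))-\tfrac12(a-q)\ell^2(1-2q)\,\psi''(x)+O(L^{-3}).
$$

The coefficient $\frac12(a-q)\ell^2(1-2q)$ equals $v_\alpha$ at both maximizers. It is therefore arbitrarily close to $v_\alpha$ when the neighbourhood is small. Finally,

$$
\Xi_\alpha(x)=(1-q)\Xi_\alpha(X)+q\Xi_\alpha(X')+O(L^{-3}).
$$

This proves (E3).

**Summing the contacts.** The right-hand side of (E3) is positive for large $L$. Using $R_\alpha\le1$ and $U_\alpha\le\gamma_\alpha\mu$, we get

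$$
J-\dot V\le\sum_\alpha\gamma_\alpha\Big[\int\Xi_\alpha\,d\mu+o(L^{-2})\Big].
$$

By (E2),

$$
\int\Xi_\alpha\,d\mu\le\mathcal P+\mathcal F\Big[-\sigma_\alpha\Big(b-\frac v\kappa\Big)+\frac{v^2g_\alpha''(\theta_*)}{2\kappa^2}-\frac{v\,v_\alpha}\kappa\Big]+O(L^{-3}).
$$

Since $\sigma_h\ne\sigma_c$, we can choose $b$ so that the bracket is the same for both baths. Its value is then its average with the weights $\lambda_\alpha$, namely $-v^2/2\kappa$. Thus

$$
J-\dot V\le(\gamma_h+\gamma_c)\Big[\mathcal P-\frac{v^2}{2\kappa}\mathcal F+o(L^{-2})\Big].\tag{E4}
$$

**The Fisher information.** The measure $\mu$ lives on $[0,\infty)$, and its mass beyond $L+\sqrt L$ is at most $d\,e^{-L-\sqrt L}=e^{-\sqrt L}$. Rescale $x$ by $L$. For large $L$, the mass of $m$ outside $[-\sqrt\epsilon,1+\sqrt\epsilon]$ is at most $\delta:=Ce^{-1/(2\sqrt\epsilon)}$.

Multiply $\sqrt m$ by a cutoff that equals one on this interval and falls linearly to zero over a further distance $\sqrt\epsilon$. Wirtinger's inequality gives

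$$
\frac{\pi\sqrt{1-\delta}}{1+4\sqrt\epsilon}\le\frac L2\sqrt{\mathcal F}+\sqrt{\delta/\epsilon}.
$$

Hence $L^2\mathcal F\ge4\pi^2-\epsilon'$ for all states, where $\epsilon'\to0$ as $\epsilon\to0$.

Now integrate (E4) along a product of the semigroups generated by the $\mathcal M_j$. We obtain $\tilde Q\le p\,\Gamma t+2\sup|V|$, with

$$
p=\mathcal P-\frac{v^2(4\pi^2-\epsilon')}{2\kappa L^2}+o(L^{-2}).
$$

This extends to singular initial states by continuity. At fixed $d$, apply Lemma 2 to a family of engines within $o(\Gamma)$ of the supremum $P_d$. Letting $d\to\infty$ and then $\epsilon\to0$ proves the upper bound in (19).

### 2. Lower bound

Put $L=\ln(d/C)$, with $C$ from Lemma 3, and $w=L^{4/5}$. Let $m_0$ be the normalized $\sin^2$ profile that vanishes at the ends of $[2L^{9/10},L-2L^{9/10}]$, and let $m=K_w*m_0$. Convolution does not increase Fisher information, so

$$
\mathcal F\le(4\pi^2+o(1))/L^2 .
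$$

We write $\mathcal O(w^{-k})$ for a function whose $j$-th derivative is $O(w^{-k-j})$ for every $j\ge0$.

**Shifted measures.** Suppose that $F=m\,\mathcal O(1)$ and $y={\rm const}+\mathcal O(w^{-1})$. Then the image of $F\,dx$ under $x\mapsto x+y(x)$ has density

$$
F-(Fy)'+\tfrac12(Fy^2)''-\tfrac16(Fy^3)'''\tag{E5}
$$

up to an error of $L^1$ norm $O(w^{-4})$. To see this, integrate against a test function $\zeta$ and apply Taylor's formula. The remainder is an average over $t\in[0,1]$ of multiples of $\int Fy^4\zeta''''(x+ty)\,dx$. Change variables to $x+ty(x)$ and integrate by parts four times. The result is $O(w^{-4})\|\zeta\|_\infty$.

**The contacts.** Define a local internal temperature

$$
\vartheta(x):=\theta_*-\frac v\kappa\,h'(x).
$$

From here on, $a_\alpha$, $q_\alpha$, $\ell_\alpha$ and $I_\alpha=a_\alpha-q_\alpha$ refer to the maximizer of (13) at $\vartheta(x)$. For each $x$, take the contact with

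$$
\omega=T_\alpha\ell(a_\alpha),\qquad X=x-q_\alpha\ell_\alpha,\qquad X'=x+(1-q_\alpha)\ell_\alpha .
$$

By flatness, $R_\alpha(\omega)=1$ for large $L$. Give this contact the weight $\lambda_\alpha m_\alpha\,dx$. Here $m_\alpha:=m-z_\alpha m''>0$, and $z_\alpha$ is the value of $\frac12q_\alpha(1-q_\alpha)\ell_\alpha^2$ at $\theta_*$.

In the loads, the first-order terms of (E5) cancel. The second-order term equals $z_\alpha m''+m\,\mathcal O(w^{-3})$. Therefore

$$
\|U_\alpha-\lambda_\alpha m\|=O(w^{-3}).
$$

For the divergence, (E5) gives $D=-(E-Y')'$ up to $O(w^{-4})$ in norm, where

$$
E:=\sum_\alpha\lambda_\alpha m_\alpha I_\alpha\ell_\alpha,\qquad Y=vm+m\,\mathcal O(w^{-1}).
$$

Since $I_\alpha\ell_\alpha=-g_\alpha'(\vartheta)$,

$$
E=-\kappa(\vartheta-\theta_*)\,m+m\,\mathcal O(w^{-2})=vm'+m\,\mathcal O(w^{-2}).
$$

Thus $E-Y'=me$ with $e=\mathcal O(w^{-2})$. Replace $a_h$ by $a_h-e/(\lambda_h\ell_h)$, leaving $q_h$ unchanged. The loads are unaffected and $Y$ keeps its form, while now

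$$
E=Y'+m\,\mathcal O(w^{-3}),\qquad\|D\|=O(w^{-4}).\tag{E6}
$$

**The output.** The expression in (13) is stationary in $a$ at the maximizer. Hence $T_\alpha\ell(a_\alpha)I_\alpha=g_\alpha(\vartheta)+\vartheta I_\alpha\ell_\alpha+O(w^{-4})$, and

$$
J=\sum_\alpha\lambda_\alpha\int m_\alpha\,g_\alpha(\vartheta)\,dx+\int\vartheta E\,dx+O(w^{-4}).
$$

Expanding $g_\alpha$ about $\theta_*$ and using $\int m''dx=0$, the first term is $\mathcal P+v^2\mathcal F/2\kappa+O(w^{-3})$. By (E6), the second is

$$
-\int\vartheta'Y\,dx+O(w^{-3})=-\frac{v^2}\kappa\mathcal F+O(w^{-3}).
$$

Therefore

$$
J=\mathcal P-\frac{v^2}{2\kappa}\mathcal F+O(w^{-3}).
$$

Finally, discard the contacts with $x\notin[L^{9/10},L-L^{9/10}]$, whose total weight is $O(e^{-L^{1/10}})$. Both $w^{-3}=L^{-12/5}$ and $Lw^{-4}=L^{-11/5}$ are $o(L^{-2})$. Lemma 3 and (C1) now give the lower bound in (19), with any unused levels left empty. ∎
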